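# Fixed-Charge Transportation with Row-wise Prices: Polylogarithmic, but Not Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-charge transportation problem asks for a transport plan that minimizes a linear cost plus a price for every non-zero entry. When the price depends only on the source, Chen, Li and Liang (2025) proved a logarithmic lower bound on the approximation ratio, but no matching algorithm was known. We settle whether this bound is tight. Let $N$ be the number of sources and sinks, and let the masses be polynomially bounded. With two distinct prices it is tight: a greedy algorithm on a smoothed unbalanced relaxation has ratio $O(\log N)$. With arbitrary prices it is not: the ratio is $\Omega(\log^{3/2}N/\sqrt{\log\log N})$ unless NP has randomized quasi-polynomial algorithms. For arbitrary prices we also obtain ratio $O(N^{\epsilon})$ in polynomial time and $O(\log^3N/\log\log N)$ in quasi-polynomial time. Finally, the known ratio $2$ for a single price is optimal unless P = NP.

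## 1 Introduction

Fixed-charge transportation (FCT) is a classical model of shipping with set-up costs (Balinski, 1961). In the language of optimal transport, it adds a weighted $\ell_0$ penalty to the Kantorovich problem. We study the variant FCT-S, in which source $i$ pays a price $f_i$ for each sink that it serves. It is the penalized counterpart of the per-point sparsity constraints of Liu et al. (2023).

Chen et al. (2025) determined which variants of FCT have constant-factor approximations. For a single price, they gave ratio $2$ and proved APX-hardness. For FCT-S, they proved that ratio $c\log N$ is NP-hard for some $c>0$, and gave no corresponding upper bound. A minimum-cost vertex of the transportation polytope has ratio $N$, and we know of no better published bound in terms of $N$. The difficulty is that a new entry may be useless until several others have been bought.

Manupriya et al. (2024) address a similar difficulty in sparse unbalanced transport. They view the optimum of a problem with penalized marginals as a function of the support, show that it is weakly submodular, and grow the support greedily. Their submodularity ratio comes from the curvature of the objective. FCT has exact marginals and a linear objective, so it has no curvature. We recover the greedy property by averaging over the dual potentials.

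**Contributions.** Let $B$ be the total mass.

- For two prices, we give a randomized polynomial-time $O(\log B)$-approximation (Theorem 3.2). This is optimal up to a constant when $B=N^{O(1)}$.
- For arbitrary prices and $1\le L\le\log_2N$, we give ratio $O((L\log N+N^{1/L})\log B)$ in time $N^{O(L)}$ times a polynomial in the input length (Theorem 3.5).
- We rule out a logarithmic ratio for arbitrary prices, and ratio $2-\epsilon$ for a single price (Theorem 3.6).

For arbitrary prices, the exponent of $\log N$ in quasi-polynomial time thus lies between $3/2$ and $3$. We do not determine it. All proofs are in the appendix.

## 2 Preliminaries

Sources are the rows $i\in[m]$, sinks are the columns $j\in[n]$, and $N=m+n$. For a matrix $\gamma\ge0$, let $|\gamma|$ be the sum of its entries and $\|\gamma_i\|_0$ the number of non-zero entries in row $i$.

### 2.1 Fixed-Charge Transportation

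The input consists of positive integer vectors $\mu,\nu$ with common total $B\ge2$, rational costs $C\ge0$, and rational prices $f\ge0$, not all zero. A *sub-plan* is a matrix $\gamma\ge0$ with $\gamma\mathbf 1\le\mu$ and $\gamma^\top\mathbf 1\le\nu$. It is a *plan* if $|\gamma|=B$. FCT-S is the problem

$$\mathrm{OPT}=\min_{\gamma\text{ a plan}}\ \langle C,\gamma\rangle+\sum_i f_i\|\gamma_i\|_0 .$$

We fix an optimal plan $\gamma^*$. Every row and column of a plan has a non-zero entry, so

$$\sum_i f_i\le \mathrm{OPT},\qquad N\min_i f_i\le 2\,\mathrm{OPT}.\tag{1}$$

**Lemma 2.1.** *Given a sub-plan $\gamma$ with $|\gamma|\ge B-\frac12$, one can compute an integral plan supported within $\operatorname{supp}\gamma$, with fewer than $N$ non-zero entries and linear cost at most $2\langle C,\gamma\rangle$. If $\gamma$ is a plan, the factor $2$ is not needed.*

### 2.2 Weak Submodularity

Write $F(A|S)=F(S\cup A)-F(S)$. A monotone set function is weakly submodular with ratio $\rho$ if $\sum_{e\in A}F(e|S)\ge\rho F(A|S)$ (Das & Kempe, 2018). Greedy analyses use one consequence: if $K$ elements close a gap, then one of them gains a $\rho/K$ fraction of it. We prove an analogue of this consequence with an absolute constant.

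### 2.3 Log-Concave Distributions

Let $h$ be continuous and concave on a box $\Omega\subset\mathbb R^k$, and let $X$ have density proportional to $e^h$. For every affine function $g$,

$$\mathbb E\,h(X)\ge\max_\Omega h-k,\qquad \Pr[g(X)\ge\mathbb E\,g(X)]\ge 1/e.\tag{2}$$

Appendix A1 gives the sources of these facts.

## 3 Proposed Method

Both algorithms allow some demand to go unmet and enlarge the support until the marginals can be matched. With two prices, each step adds one entry. With arbitrary prices, each step adds a batch.

### 3.1 Two Prices

Let $H$ be the set of rows with the higher price, and let $k=|H|$. Let $K\ge k$ be the number of non-zero entries of $\gamma^*$ in these rows. By enumeration, we may assume that $K$ and some $\Lambda\in[\mathrm{OPT},2\,\mathrm{OPT}]$ are known.

For $S\subseteq H\times[n]$, let $\Gamma_S$ consist of the matrices $\gamma\ge0$ such that

$$\gamma^\top\mathbf 1\le\nu,\qquad(\gamma\mathbf 1)_i\le\mu_i\ \ (i\notin H),\qquad \gamma_{ij}=0\ \ (i\in H,\ (i,j)\notin S).$$

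For potentials $\alpha\in\Omega=[0,4\Lambda]^H$, define

$$\mathcal L(\gamma,\alpha)=\langle C,\gamma\rangle+4\Lambda(B-|\gamma|)+\sum_{i\in H}\alpha_i\big((\gamma\mathbf 1)_i-\mu_i\big),\qquad D_S(\alpha)=\min_{\gamma\in\Gamma_S}\mathcal L(\gamma,\alpha).$$

The function $D_S$ is concave. By the minimax theorem,

$$\mathcal U(S):=\min_{\gamma\in\Gamma_S}\max_{\alpha\in\Omega}\mathcal L(\gamma,\alpha)=\max_{\alpha\in\Omega}D_S(\alpha).\tag{3}$$

Problem (3) is an unbalanced transport problem that charges $4\Lambda$ per unit of unmet demand or overdrawn supply. The function $-\mathcal U$ can have submodularity ratio zero, because an augmenting path may need two new entries. We therefore replace the maximum over $\alpha$ by a soft maximum:

$$F_\beta(S)=-\ln\ \mathbb E_{\alpha\sim\mathrm{Unif}(\Omega)}\exp\big(\beta(D_S(\alpha)-\Lambda)\big).$$

**Lemma 3.1.** *If $\beta(\mathcal U(S)-\Lambda)\ge6K$, then some entry $e\in (H\times[n])\setminus S$ has $F_\beta(e|S)\ge1/14$.*

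The proof is in Appendix A2.2. When $\beta(\mathcal U(S)-\Lambda)=\Theta(K)$, one entry improves $F_\beta/\beta$ by an $\Omega(1/K)$ fraction of the gap $\mathcal U(S)-\Lambda$. Algorithm 1 adjusts $\beta$ to stay in this regime.

> **Algorithm 1: Greedy selection with averaged potentials**
>
> Set $S=\emptyset$ and $\beta=1/(4\Lambda B)$. While $\mathcal U(S)>2\Lambda$:
>
> 1. If $\beta(\mathcal U(S)-\Lambda)<6K$, double $\beta$.
> 2. Otherwise, estimate $\exp(-F_\beta(e|S))$ within $1/200$ for every remaining entry $e$. Add the entry with the smallest estimate to $S$.
>
> Take a minimizer in (3), scale each overdrawn row down to its supply, and apply Lemma 2.1.

**Theorem 3.2.** *With high probability, Algorithm 1 returns a plan with linear cost at most $4\Lambda$ and with $O(K\log B)$ non-zero entries in the rows of $H$. It is an $O(\log B)$-approximation for FCT-S with two prices.*

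The proof is in Appendix A2.3.

### 3.2 Arbitrary Prices

Fix an integer $1\le L\le\log_2N$. Put $R=N^{1/L}\ge2$ and $\bar f=\max_if_i$. For $\ell\in[L]$, define the price classes

$$H_\ell=\{i:\ \bar fR^{-\ell}<f_i\le \bar fR^{1-\ell}\}.$$

The remaining rows have price at most $\mathrm{OPT}/N$.

Let $\gamma$ be an integral sub-plan with deficit $\Delta=B-|\gamma|>0$. Its residual network has the following arcs, where we omit those of zero capacity:

- $i\to j$, with capacity $B$ and unit cost $C_{ij}$;
- $j\to i$, with capacity $\gamma_{ij}$ and no cost;
- $s\to i$ and $j\to t$, with no cost and with capacities equal to the unused supply and the unmet demand.

We write $c$ and $C$ for the vectors of capacities and unit costs. Let $E_\ell$ be the set of arcs leaving $H_\ell$. These arcs are *priced*, and $f_e$ denotes the price of the tail of $e$. Put $Q_\ell=\{s,t\}\cup H_1\cup\dots\cup H_\ell$.

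Our relaxation tracks the flow on a priced arc until it reaches $t$ or a row of the same or a more expensive class. It uses cones $\mathcal K_\ell$ of pairs (arc vector, cost).

- $\mathcal K_{L+1}$ consists of the pairs $(y,\langle C,y\rangle)$ in which $y\ge0$ vanishes on priced arcs.
- For $e\in E_\ell$, a *branch at $e$* is a triple
$$(x,y,\phi)=(x,\ w\mathbf 1_e+y',\ xf_e+wC_e+\phi'),\qquad x,w\ge0,\quad (y',\phi')\in\mathcal K_{\ell+1},$$
such that $y\le xc$ and $y$ satisfies flow conservation outside $Q_\ell$.
- An element of $\mathcal K_\ell$ is the sum of an element of $\mathcal K_{\ell+1}$ and the pairs $(y^e,\phi^e)$ of one branch $(x_e,y^e,\phi^e)$ at each $e\in E_\ell$.

These cones are polyhedral, and so is the cone of branches at each arc. We solve

$$\min\{\phi:\ (y,\phi)\in\mathcal K_1,\ \ y\le c,\ \ y\text{ is an }s\text{–}t\text{ flow of value }\Delta\}.\tag{4}$$

**Lemma 3.3.** *The value of (4) is at most $\mathrm{OPT}$.*

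Conservation imposes only $|Q_\ell|$ equations on a rescaling of the branches of class $\ell$. We can therefore round all but $O(|Q_\ell|)$ of them, and (1) pays for the exceptions.

**Lemma 3.4.** *From an optimal solution of (4), one can compute an $s$–$t$ flow $\hat y\le3c$ of value $\Delta$ with $\langle C,\hat y\rangle\le\mathrm{OPT}$. The priced arcs in its support have total price $O(L\log N+R)\,\mathrm{OPT}$.*

> **Algorithm 2: Batch selection over price classes**
>
> Set $\gamma=0$. While $|\gamma|<B$:
>
> 1. Solve (4) and compute $\hat y$ by Lemma 3.4.
> 2. Within $\operatorname{supp}\hat y$, find a minimum-cost integral flow $y'\le3c$ of value $\Delta$.
> 3. Augment $\gamma$ by an integral maximum flow under the capacities $\lceil y'/3\rceil$.
>
> Apply Lemma 2.1 to $\gamma$.

**Theorem 3.5.** *Algorithm 2 has approximation ratio $O((L\log N+N^{1/L})\log B)$.*

The three proofs are in Appendices A2.4–A2.6. A constant $L$ gives ratio $O(N^\epsilon\log B)$. The choice $L=\Theta(\log N/\log\log N)$ gives $O(\log^2N\log B/\log\log N)$.

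### 3.3 Computational Cost

In Algorithm 1, each of $\mathcal U(S)$ and $D_S(\alpha)$ is the value of a linear program. Let $G_e(\alpha)=D_S(\alpha)-D_{S\cup\{e\}}(\alpha)\ge0$. Then

$$\exp(-F_\beta(e|S))=\mathbb E\exp(-\beta G_e(\alpha)),\qquad \alpha\text{ drawn with density}\propto e^{\beta D_S}.\tag{5}$$

This is the mean of a $[0,1]$-valued variable under a log-concave law. Hence $O(\log N)$ samples per step suffice, and each takes polynomial time (Appendix A1). We run all guesses of $K$ and $\Lambda$, abandon any run that exhausts the entries, and keep the cheapest plan.

In Algorithm 2, each class multiplies the size of (4) by $O(N^2)$. Each rounding stage multiplies bit lengths by at most $N^{O(1)}$, and $\gamma$ is integral between iterations. This gives the stated running time.

### 3.4 Lower Bounds

**Theorem 3.6.** *There is a constant $c_0>0$ for which the following hold, even when $B\le N^2$.*

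*(a) With one price, ratio $2-\epsilon$ is NP-hard for every $\epsilon>0$.*

*(b) With two prices, ratio $c_0\log N$ is NP-hard.*

*(c) With arbitrary prices, no randomized quasi-polynomial algorithm has ratio $c_0\log^{3/2}N/\sqrt{\log\log N}$, unless every problem in NP has a bounded-error quasi-polynomial algorithm.*

Part (b) is the bound of Chen et al. (2025), included to confirm that two prices suffice for it. The proof is in Appendix A2.7.

## 4 Related Works

The closest work is Chen et al. (2025). If prices may vary within a row, FCT contains directed fixed-cost flow, which is Label-Cover-hard (Even et al., 2005). Theorem 3.5 therefore depends on the row-wise structure. With a single priced row and costs in $\{0,\infty\}$, FCT-S is a submodular cover problem (Wolsey, 1982).

Algorithm 1 adopts the scheme of Manupriya et al. (2024), who build on Elenberg et al. (2018). They approximate the improvement in a penalized objective at fixed sparsity, whereas we match the marginals and approximate the price of the support. Our progress measure is related to the volume arguments of cutting-plane methods (Bertsimas & Vempala, 2004) and to annealing (Kalai & Vempala, 2006).

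Algorithm 2 keeps only the outer loop of that scheme. Its nested relaxation and top-down rounding follow work on group and directed Steiner trees (Garg et al., 2000; Rothvoss, 2011). Lemma A2 is a variant of known discrepancy-based rounding (Levy et al., 2017; Bansal, 2019).

Theorem 3.6(c) adapts the recursive group Steiner construction and analysis of Halperin & Krauthgamer (2003). The new obstacle is that FCT-S pays for every tree node, used or not. We pad the construction until this payment is harmless, and the padding produces the exponent $3/2$.

## 5 Conclusion

For polynomially bounded masses, the approximation threshold of FCT-S is exactly $2$ with one price and $\Theta(\log N)$ with two. With arbitrary prices, the quasi-polynomial-time threshold is superlogarithmic but polylogarithmic. The exact exponent remains open. So do a polylogarithmic ratio in polynomial time and the replacement of $\log B$ by $\log N$ for exponentially large masses.

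## A1 Background

**Log-concavity.** The first inequality in (2) is standard (cf. Kalai & Vempala, 2006). Translate so that $\max h=h(0)=0$. For $0<\tau\le1$, concavity gives

$$\int_\Omega e^h\ge\int_{\tau\Omega}e^h\ge\tau^k\int_\Omega e^{\tau h}.$$

Equality holds at $\tau=1$, so differentiating there gives $k+\mathbb Eh\ge0$. The second inequality is Grünbaum's inequality for log-concave laws (Lovász & Vempala, 2007).

If $h$ can be evaluated and varies by at most $T\ge2$, then $X$ can be sampled within total variation $\epsilon$ in time $\mathrm{poly}(k,\log T,\log(1/\epsilon))$ (Lovász & Vempala, 2006).

**Hardness results.** We use the following three.

**(H1)** For every $\delta>0$, it is NP-hard to distinguish hypergraphs of total vertex weight $1$ that have a vertex cover of weight at most $\delta$ from those whose covers all have weight at least $1-\delta$ (Dinur et al., 2005).

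**(H2)** Set cover is NP-hard to approximate within some constant times the logarithm of the instance size (Raz & Safra, 1997).

**(H3)** There is a constant $\eta<1$ with the following property (Feige, 1998; Raz, 1998). From a formula of size $q$ and an integer $r$, one can construct in time $q^{O(r)}$ a regular bipartite graph, an alphabet $\Sigma$ of size $7^r$, and maps $\pi_{ab},\pi_{ba}:\Sigma\to\Sigma$ for each edge $ab$. A labeling $\sigma$ satisfies $ab$ if $\pi_{ab}(\sigma_a)=\pi_{ba}(\sigma_b)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta^r$ fraction. (The usual biregular graph is made regular by cloning vertices.)

## A2 Proofs

### A2.1 Proof of Lemma 2.1

The sub-plans supported within $\operatorname{supp}\gamma$ form an integral polytope. Write $\gamma$ as a convex combination of its vertices. A vertex that is not a plan has mass at most $B-1$. So plans carry weight at least $1/2$, and weight $1$ if $\gamma$ is a plan. A minimum-cost vertex of the face of plans therefore has the required cost, and its support is a forest. ∎

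### A2.2 Proof of Lemma 3.1

**Lemma A1.** *Let $S,O\subseteq H\times[n]$ be disjoint, and let $\gamma\in\Gamma_S$ and $\gamma'\in\Gamma_{S\cup O}$. Then $\gamma'-\gamma=\delta_0+\sum_{e\in O}\delta_e$, where $\gamma+\delta_0\in\Gamma_S$ and $\gamma+\sum_{e\in A}\delta_e\in\Gamma_{S\cup A}$ for every $A\subseteq O$.*

*Proof.* Merge the rows of $H$ into one node $o$, keeping an arc $o\to j$ for each of their entries. Add arcs $o\to i$ of capacity $\mu_i$ and uncapacitated arcs $i\to j$ for $i\notin H$. Add arcs $j\to o$ of capacity $\nu_j$. Both matrices are feasible circulations in this network.

Decompose their difference into simple cycles that agree with it in sign on every arc. Adding any subfamily of these cycles to $\gamma$ preserves all bounds. Since $\gamma$ vanishes on $O$, the arcs of $O$ are traversed only forwards, leaving $o$. A simple cycle thus contains at most one of them. Let $\delta_e$ be the sum of the cycles through $e$, and let $\delta_0$ be the sum of the others. ∎

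**Subadditivity at fixed potentials.** For $A$ disjoint from $S$, put $G_A=D_S-D_{S\cup A}$. Apply Lemma A1 to minimizers of $\mathcal L(\cdot,\alpha)$ over $\Gamma_S$ and $\Gamma_{S\cup A}$. The term $\delta_0$ cannot decrease $\mathcal L$, and $\delta_e$ decreases it by at most $G_e(\alpha)$. Hence

$$G_A(\alpha)\le\sum_{e\in A}G_e(\alpha).\tag{A1}$$

**Affine surrogates for the gains.** Take expectations under the law in (5). Let $\bar\gamma$ attain the minimum in (3), and put $J(\alpha)=\mathcal L(\bar\gamma,\alpha)-D_S(\alpha)\ge0$. Since $\mathcal L(\bar\gamma,\alpha)\le\mathcal U(S)$, (2) gives

$$\mathbb E D_S\ge\mathcal U(S)-k/\beta,\qquad\mathbb EJ\le k/\beta.\tag{A2}$$

Let $O$ be the set of non-zero entries of $\gamma^*$ in $(H\times[n])\setminus S$. Then $|O|\le K$. As $\mathcal L(\gamma^*,\alpha)\le\Lambda$ for all $\alpha$ and $\mathcal U(S)>\Lambda$, the set $O$ is non-empty.

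Apply Lemma A1 to $\bar\gamma$ and $\gamma^*$. For $e\in O\cup\{0\}$, define the affine function

$$g_e(\alpha)=\mathcal L(\bar\gamma,\alpha)-\mathcal L(\bar\gamma+\delta_e,\alpha).$$

These functions sum to at least $\mathcal L(\bar\gamma,\alpha)-\Lambda$. Moreover $g_0\le J$, because $\bar\gamma+\delta_0\in\Gamma_S$. Therefore

$$\sum_{e\in O}g_e\ge D_S-\Lambda.\tag{A3}$$

For $A\subseteq O$, feasibility of $\bar\gamma+\sum_{e\in A}\delta_e$ gives $G_A\ge\sum_{e\in A}g_e-J$. For each $\alpha$, choose $A=\{e:g_e(\alpha)>G_e(\alpha)\}$ and use (A1). With $J_e=(g_e-G_e)_+$, this yields

$$\sum_{e\in O}J_e\le J.\tag{A4}$$

Thus the error $J$ is incurred once in total over all entries.

**Choice of an entry.** By (A2)–(A4) and $k\le K$,

$$\sum_{e\in O}\Big(\mathbb Eg_e-4\,\mathbb EJ_e-\frac1\beta\Big)\ge\mathcal U(S)-\Lambda-\frac{5k+K}{\beta}\ge0.$$

Fix an entry whose summand is non-negative. By (2) and Markov's inequality, the events $g_e\ge\mathbb Eg_e$ and $J_e\le4\,\mathbb EJ_e$ hold together with probability at least $\exp(-1)-1/4$. When they do, $G_e\ge g_e-J_e\ge1/\beta$. Consequently,

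$$\mathbb E\exp(-\beta G_e)\le1-\big(\exp(-1)-\tfrac14\big)\big(1-\exp(-1)\big)<1-\tfrac1{14}.$$

The lemma follows from (5). ∎

### A2.3 Proof of Theorem 3.2

Assume that all estimates are accurate. We track $F_\beta(S)$.

*Start.* The zero matrix shows that $\mathcal U(\emptyset)\le4\Lambda B$. So initially $F_\beta\ge-1$.

*Doublings.* At a doubling, $\beta\Lambda<\beta(\mathcal U(S)-\Lambda)<6K$. Hence $\beta\le12K/\Lambda$ throughout, and there are at most $\log_2(48KB)$ doublings. Since $D_S\le\mathcal U(S)$, each lowers $F_\beta(S)$ by less than $6K$.

*Additions.* By Lemma 3.1, each addition raises $F_\beta(S)$ by at least $-\ln(\exp(-1/14)+1/100)>1/20$.

*Upper bound.* Every $\gamma\in\Gamma_S$ has $\sum_{i\in H}|(\gamma\mathbf 1)_i-\mu_i|\le2B$. So $\beta D_S$ varies by at most $8\beta\Lambda B\le96KB$ on $\Omega$. Shrink $\Omega$ towards a maximizer of $D_S$ by the factor $96KB$. By concavity, $\beta D_S\ge\beta\,\mathcal U(S)-1$ on the smaller box. While the loop is running, it follows that

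$$F_\beta(S)\le1+k\ln(96KB).$$

Together with $k\le K\le B^2$, these bounds limit the number of additions to $O(K\log B)$.

At termination, $\mathcal U(S)\le2\Lambda$. The minimizer in (3) then has linear cost at most $2\Lambda$, and its unmet demand plus overdrawn supply is at most $1/2$. After scaling, it is a sub-plan of mass at least $B-\frac12$. Lemma 2.1 gives a plan of total cost at most

$$4\Lambda+|S|\max_if_i+N\min_if_i.$$

This is $O(\log B)\,\mathrm{OPT}$, by (1) and $K\max_i f_i\le\mathrm{OPT}$. ∎

### A2.4 Proof of Lemma 3.3

After cancelling cycles, $\gamma^*-\gamma$ gives an acyclic residual flow $y^*\le c$ of value $\Delta$, with $y^*_{i\to j}\le\gamma^*_{ij}$. We work within its support. Put $\bar C_a=C_a+f_a/y_a^*$ on priced arcs and $\bar C_a=C_a$ on the others. Then $\langle\bar C,y^*\rangle\le\mathrm{OPT}$.

Consider the random walk that chooses each outgoing arc with probability proportional to $y^*$. Let $w^{v,\ell}$ be the expected arc-incidence vector of the walk from $v$, stopped on reaching $Q_\ell$. It is zero if $v\in Q_\ell$. We show by downward induction on $\ell$ that

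$$(w^{v,\ell},\langle\bar C,w^{v,\ell}\rangle)\in\mathcal K_{\ell+1}.$$

For $\ell=L$, the walk uses no priced arc. Assume the claim for $\ell\ge1$. For $e\in E_\ell$, set

$$y^e=y_e^*\big(\mathbf 1_e+w^{\mathrm{head}(e),\ell}\big).$$

The flow $y^*$ is $\Delta$ times the expected incidence vector of the full walk from $s$ to $t$. The vector $y^e$ counts only the part of that walk from $e$ to its next visit to $Q_\ell$. Hence $y^e\le y^*\le c$, and $y^e$ is conserved outside $Q_\ell$. So $(1,y^e,\langle\bar C,y^e\rangle)$ is a branch at $e$.

Splitting the walk at its visits to $H_\ell$ gives

$$w^{v,\ell-1}=w^{v,\ell}+\sum_{e\in E_\ell}\frac{w^{v,\ell-1}_e}{y_e^*}\,y^e,$$

which completes the induction. Finally, $y^*=\sum_iy^*_{s\to i}(\mathbf 1_{s\to i}+w^{i,0})$, so $(y^*,\langle\bar C,y^*\rangle)\in\mathcal K_1$. ∎

### A2.5 Proof of Lemma 3.4

**Lemma A2.** *Let $p\in[0,1]^I$ and $0<\theta\le1/32$, and let $A$ be a matrix with $d$ rows. Let finitely many vectors $v_a\in[0,1]^I$ have weights $w_a>0$. In polynomial time one can find $p'\in[0,1]^I$ with $Ap'=Ap$, with at most $2d+4$ fractional coordinates, and with*

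$$\sum_aw_ae^{\theta\langle v_a,p'\rangle}\le2\sum_aw_ae^{(\theta+32\theta^2)\langle v_a,p\rangle}.$$

*Proof.* Define

$$\psi_a(p)=\sum_i\big(\theta v_{ai}p_i+32\theta^2v_{ai}^2p_i(1-p_i)\big),\qquad\omega_a=w_ae^{\psi_a(p)}.$$

Since $\theta\langle v_a,p\rangle\le\psi_a(p)\le(\theta+32\theta^2)\langle v_a,p\rangle$, it suffices to move $p$ without increasing $\sum_a\omega_a$.

Suppose that $z>2d+4$ coordinates are fractional, and restrict all vectors to them. Put $u_a=\nabla\psi_a(p)$, so that $|u_{ai}|\le2\theta v_{ai}$. Put $P=\sum_a\omega_au_au_a^\top$ and $q_a(x)=32\theta^2\sum_iv_{ai}^2x_i^2$.

A positive semidefinite matrix with unit diagonal has at least half of its eigenvalues at most $2$. Apply this to $P$ after rescaling its non-zero rows and columns. We obtain a subspace of dimension at least $z/2>d+2$ on which

$$x^\top Px\le2\sum_iP_{ii}x_i^2\le\tfrac14\sum_a\omega_aq_a(x).$$

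Choose a unit vector $x$ in this subspace with $Ax=0$, $\langle p,x\rangle=0$ and $\sum_a\omega_a\langle u_a,x\rangle=0$. Move to $p+\xi x$, where $\xi\le1/|I|$ is as large as the cube allows.

The exponent $\psi_a$ changes by $\zeta_a=\xi\langle u_a,x\rangle-\xi^2q_a(x)\le1$. Using $e^\zeta\le1+\zeta+\zeta^2$ and $\xi^2q_a(x)\le1/4$, we get

$$e^{\zeta_a}\le1+\xi\langle u_a,x\rangle+2\xi^2\langle u_a,x\rangle^2-\tfrac12\xi^2q_a(x).$$

Multiplying by $\omega_a$ and summing shows that $\sum_a\omega_a$ does not increase.

Each move makes a coordinate integral or raises $\|p\|^2$ by $|I|^{-2}$, and no move lowers $\|p\|^2$. So there are at most $|I|^3+|I|$ moves. In finite precision, replace $x$ by a sufficiently close rational vector in the same restricted kernel of $A$. The factor $2$ absorbs the error. ∎

**Rounding the classes.** Let $M=O(N^2)$ be the number of arcs. Set

$$\theta_L=\frac1{128L},\qquad\theta_{\ell-1}=\theta_\ell+32\theta_\ell^2,\qquad\tau=\Big\lceil\frac{\ln(2^LM)}{\theta_L}\Big\rceil=O(L\log N).$$

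While $\theta_\ell\le2\theta_L$, each increment is at most $\theta_L/L$. Hence $\theta_0\le2\theta_L$.

We process $\ell=1,\dots,L$. Before stage $\ell$, we maintain an $s$–$t$ flow $y=y^{\mathrm{fix}}+y^{\mathrm{rest}}$ of value $\Delta$. The vector $y^{\mathrm{fix}}$ is supported on arcs already bought, $(y^{\mathrm{rest}},\phi^{\mathrm{rest}})\in\mathcal K_\ell$, and

$$\langle C,y^{\mathrm{fix}}\rangle+\sum_{e\text{ bought}}x_ef_e+\phi^{\mathrm{rest}}\le\mathrm{OPT}.\tag{A5}$$

Lemma 3.3 provides this for $\ell=1$.

Let $(x_e,y^e,\phi^e)$, for $e\in E_\ell$, be the branches of $y^{\mathrm{rest}}$. Apply Lemma A2 with

$$I=\{e:0<x_e<1/\tau\},\qquad p_e=\tau x_e,\qquad v_{ae}=\frac{y_a^e}{x_ec_a},\qquad\theta=\theta_\ell.$$

The weights are $w_a=\exp(\theta_\ell(\lambda_a-\langle v_a,p\rangle))$, where $\lambda_a=\tau y_a/c_a\ge\langle v_a,p\rangle$. The output rescales the branch at each $e\in I$ by $p_e'/p_e$. Let $A$ express that this rescaling preserves $\sum_e\phi^e$ and the net inflow at every node of $Q_\ell$. Thus $d=|Q_\ell|+1$.

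Branches are conserved outside $Q_\ell$, so $y$ remains a flow of value $\Delta$. Buy every $e\in E_\ell$ whose new $x_e$ is positive, and move the flow on $e$ into $y^{\mathrm{fix}}$. What remains lies in $\mathcal K_{\ell+1}$, and (A5) is preserved.

**Capacities.** The new loads $\lambda'$ satisfy $\sum_ae^{\theta_\ell\lambda_a'}\le2\sum_ae^{\theta_{\ell-1}\lambda_a}$. Initially $\lambda_a\le\tau$. After stage $L$, we therefore have

$$\theta_L\lambda_a\le\ln(2^LM)+2\theta_L\tau\le3\theta_L\tau.$$

So the final flow $\hat y$ satisfies $\hat y\le3c$. By (A5), $\langle C,\hat y\rangle\le\mathrm{OPT}$.

**Prices.** By (A5), the bought arcs with $x_e\ge1/\tau$ have total price at most $\tau\,\mathrm{OPT}$. Since $H_1\ne\emptyset$, stage $\ell$ buys at most $2|Q_\ell|+6\le12\sum_{h\le\ell}|H_h|$ other arcs. As $R\ge2$, their total price over all stages is at most

$$12\sum_h|H_h|\sum_{\ell\ge h}\bar fR^{1-\ell}\le24R\sum_if_i\le24R\cdot\mathrm{OPT}.\qquad∎$$

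### A2.6 Proof of Theorem 3.5

By flow integrality, $y'$ exists and has linear cost at most $\mathrm{OPT}$. We have $y'/3\le\lceil y'/3\rceil\le\min(y',c)$. The augmenting flow is therefore feasible, has value at least $\Delta/3$, and raises the linear cost by at most $\mathrm{OPT}$.

There are $O(\log B)$ iterations. By Lemma 3.4, each adds priced entries of total price $O(L\log N+R)\,\mathrm{OPT}$. After Lemma 2.1, the rows outside the classes contain fewer than $N$ non-zero entries, each of price at most $\mathrm{OPT}/N$. ∎

### A2.7 Proof of Theorem 3.6

**Encoding a tree.** Let $\mathcal T$ be a rooted tree with node prices $f_v$, in which all leaves have price $f_0$. Let $G$ groups of leaves be given. We use the standard conversion of a flow problem into a transportation problem:

- Each node is a row. The root has supply $G$, and every other node has supply $G+1$.
- Each non-root node is a column with demand $G+1$. Each group is a column with demand $1$.
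- The entries $(v,v)$, (parent, child) and (leaf, group containing it) have linear cost zero. All other entries are forbidden.

By Lemma 2.1, some optimal plan is integral, so a large finite cost serves to forbid an entry. Note that $B\le N^2$.

In a plan, the off-diagonal inflow and outflow of a non-root node $v$ both equal $G+1-\gamma_{vv}$. The off-diagonal entries thus form a flow of value $G$ from the root to the groups, and every diagonal entry is positive. Conversely, one root-to-leaf path for each group defines a plan. Hence

$$\mathrm{OPT}=\sum_{v\ne\mathrm{root}}f_v+Gf_0+\min_T\sum_{u\in T\setminus\{\mathrm{root}\}}f_{\mathrm{parent}(u)},\tag{A6}$$

where $T$ ranges over the subtrees that contain the root and meet every group.

**Part (a).** Take a hypergraph from (H1) with $z$ vertices, weights $w_v$ and $G$ hyperedges. Put $Q=\lceil(2z+G)/\delta\rceil$. For each vertex $v$, attach to the root a path with $\lfloor Qw_v\rfloor+1$ edges. Each hyperedge defines a group of path ends. All prices are $1$.

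By (A6), $\mathrm{OPT}\le(1+2\delta)Q$ in the first case of (H1), and $\mathrm{OPT}\ge(2-\delta)Q$ in the second. Take $\delta$ small.

**Part (b).** Encode set cover by a star whose leaves are the sets and whose groups are the elements. Give the root price $1$ and the leaves price $0$. Then (A6) is the minimum size of a cover, and (H2) applies.

**Part (c): construction.** For a formula of size $q$ and a large constant $c_1$, put

$$d=\lceil c_1\ln q\rceil,\qquad M=\lceil d^2\ln d\rceil,\qquad\delta=(d+2)^{-2},\qquad\lambda=4d^2M/\delta.$$

Apply (H3) with the least $r$ such that $\lambda^2\eta^r\le\delta/2$, so $r=O(\log d)$. For large $c_1$, the graph has $q^{O(r)}\le|\Sigma|^d$ vertices. Take disjoint copies until the number $z$ of vertices lies in $[|\Sigma|^d,2|\Sigma|^d]$. This preserves both cases of (H3).

Let $\mathcal T$ have depth $d$, with the children of each internal node indexed by the pairs (vertex, label). Nodes at depth $\ell<d$ have price $z^{-\ell-1}$, and leaves have price $0$. Then $\ln|\mathcal T|=O(d^2r)=O(M)$. The padding ensures that

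$$\sum_vf_v=\sum_{\ell<d}|\Sigma|^\ell/z\le d.\tag{A7}$$

We define a *random group below $v$* recursively. For a leaf, it is $\{v\}$. Otherwise, choose a uniform edge $ab$ and a uniform map $\chi:\Sigma\to\{0,1\}$. Activate the children $(a,\sigma)$ with $\chi(\pi_{ab}(\sigma))=0$ and the children $(b,\sigma)$ with $\chi(\pi_{ba}(\sigma))=1$. Take the union of independent random groups below the active children.

The instance has $G=\lceil2|\mathcal T|e^{32M}\rceil$ independent random groups below the root. Thus $\ln N=\Theta(M)$, and the construction takes quasi-polynomial time in $q$.

**Satisfiable formulas.** Fix a labeling $\sigma$ that satisfies all edges. Starting from the root, recursively keep the $z$ children $(a,\sigma_a)$. For every choice of $ab$ and $\chi$, one of $(a,\sigma_a)$ and $(b,\sigma_b)$ is active. So this subtree meets every group. Each of its levels contributes $1$ to the last term of (A6). With (A7), we get $\mathrm{OPT}\le2d$.

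**Unsatisfiable formulas.** Fix a subtree $T$ that contains the root. For $v\in T$, let $e^{-W(v)}$ be the probability that a random group below $v$ misses $T$. Define

$$s(v)=\frac1z\sum_{u\text{ child of }v\text{ in }T}(1+s(u)).$$

Then $s(\mathrm{root})$ is the cost of $T$ in (A6).

Put $\varphi(w)=-2\ln\frac{1+e^{-w}}2\le2\ln2$. Since $\varphi(0)=0$ and $\varphi'(w)=2/(1+e^w)\le(1+w/4)^{-2}$, we have

$$\varphi(w)\le(1/w+1/4)^{-1}.\tag{A8}$$

We claim that every $v\in T$ at height $h$ in $\mathcal T$ satisfies

$$\varphi(W(v))\le\kappa_h(1+s(v)),\qquad\kappa_h=16/(h+2)^2.\tag{A9}$$

If $h=0$ or $s(v)>d^2M$, this follows from $\varphi\le2\ln2$. Otherwise, assume the claim at height $h-1$.

The children of $v$ in $T$ assign a list of labels to each vertex, and the average list size is at most $s(v)$. Call an edge *bad* if its two lists contain a satisfying pair. By regularity, at most a $2s(v)/\lambda\le\delta/2$ fraction of the edges touch a list longer than $\lambda$. Choosing random labels from the lists satisfies any other bad edge with probability at least $\lambda^{-2}$. These other bad edges therefore form at most a $\lambda^2\eta^r\le\delta/2$ fraction. In total, at most a $\delta$ fraction of the edges are bad.

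Condition on an edge $ab$ that is not bad. Partition the children in $T$ that belong to $a$ or $b$ by their projected label. No class contains children of both vertices. So each class is activated as a whole with probability $1/2$, independently of the others. Since $\frac{1+xy}2\ge\frac{1+x}2\cdot\frac{1+y}2$ for $x,y\in[0,1]$, the conditional probability of missing $T$ is at least $e^{-X_{ab}}$, where

$$X_{ab}=\tfrac12\sum_{u\text{ child in }T\text{ at }a\text{ or }b}\varphi(W(u)).$$

A uniform edge contains a given vertex with probability $2/z$. By induction, the mean of $X_{ab}$ over all edges is at most $\kappa_{h-1}s(v)$. Jensen's inequality over the edges that are not bad gives

$$e^{-W(v)}\ge(1-\delta)\exp\big(-\kappa_{h-1}s(v)/(1-\delta)\big).$$

Since $-\ln(1-\delta)\le\delta/(1-\delta)$ and $\delta\le\kappa_{h-1}/2$, we obtain

$$W(v)\le\frac{\kappa_{h-1}\,x}{1-\delta},\qquad x=s(v)+\tfrac12.\tag{A10}$$

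If $W(v)=0$, then (A9) is trivial. Otherwise, (A8), (A10) and the Cauchy–Schwarz inequality give

$$\frac{1+s(v)}{\varphi(W(v))}\ge\Big(x+\frac12\Big)\Big(\frac{1-\delta}{\kappa_{h-1}x}+\frac14\Big)\ge\Big(\frac{(1-\delta)(h+1)}4+\frac1{\sqrt8}\Big)^2\ge\Big(\frac{h+2}4\Big)^2.$$

The last step uses $\delta(h+1)/4\le1/12$. This proves (A9).

**The gap.** If $s(\mathrm{root})\le d^2M$, then (A10) at the root gives $W(\mathrm{root})\le32M$. Such a subtree meets all $G$ groups with probability at most $(1-e^{-32M})^G\le e^{-2|\mathcal T|}$. There are at most $2^{|\mathcal T|}$ subtrees. So for an unsatisfiable formula, $\mathrm{OPT}>d^2M$ with probability at least $1-e^{-|\mathcal T|}$.

The two cases differ by the factor $dM/2$. Since $M=\Theta(\log N)$ and $d=\Theta(\sqrt{\log N/\log\log N})$, this factor is $\Omega(\log^{3/2}N/\sqrt{\log\log N})$. ∎
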